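# OPTIMAL RATES FOR METHODS WITH STEP REGULATION IN CONSTRAINED PSEUDOCONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

UDC 519.853

This paper concerns the problem

$$\min_{x\in D} f(x), \tag{1}$$

in which $D\subset\mathbb R^n$ is convex and compact, and $f$ is continuously differentiable and pseudoconvex on $D$. The latter means that $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$.

Throughout, $g(x)=\nabla f(x)$, $x^*$ is a solution of (1), $f^*=f(x^*)$, and $\eta>0$ is a known upper bound for the diameter of $D$.

**Definition 1** [3]. *Condition A* with constant $\varkappa>0$ holds for $f$ on a convex set if, for all points $x,y$ of the set and all $\alpha\in[0,1]$,

$$f(\alpha x+(1-\alpha)y)\ge\alpha f(x)+(1-\alpha)f(y)-\alpha(1-\alpha)\varkappa\|x-y\|^2 .$$

Subtracting $f(x)$, dividing by $1-\alpha$ and letting $\alpha\to1$ gives

$$f(y)\le f(x)+\langle g(x),y-x\rangle+\varkappa\|y-x\|^2. \tag{2}$$

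The condition bounds the curvature only from above. For example, $2x-|x|^{3/2}$ satisfies it on $[-1,1]$, although its derivative is not Lipschitz.

**Definition 2.** An *extension* of $f$ is a differentiable pseudoconvex function $\tilde f$ on $\mathbb R^n$ whose values and gradients on $D$ are those of $f$.

We distinguish three classes of problems.

- *Class I.* Condition A holds on $D$ with constant $\varkappa$, there is an extension with Lipschitz constant $M$, and $\|g(x)\|\ge\theta>0$ on $D$. We write $K=M/\theta\ge1$.
- *Class II.* There is an extension that satisfies Condition A on $\mathbb R^n$ with constant $\varkappa$. Neither $M$ nor $\theta$ is required to exist.
- *Class III.* The hypotheses of Class I hold, except for the lower bound on $\|g(x)\|$.

Class I is the setting of the Convergence Theorem of Gabidullina [4], which gives $f(x_k)-f^*=O(1/k)$ for a relaxation method with step regulation. Her later methods under Condition A [5, 6] have the same order. Here we construct a single method that uses none of the constants $\varkappa,M,\theta$. Apart from terms that decay faster, its error after $k$ iterations on Classes I, II and III is at most an absolute constant times

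$$\frac{K^2\varkappa\eta^2}{k^2},\qquad \frac{\varkappa\eta^2}{k},\qquad \frac{M\eta}{\sqrt k},$$

respectively. We also prove matching lower bounds for deterministic methods in high dimension, including the factor $K^2$. Thus the optimal order under the hypotheses of [4] is $1/k^2$. Without the bound $\theta$, the order $1/k$ is attainable if Condition A holds for the extension, and unattainable if it holds only on $D$.

The closest result to the first estimate is due to Martínez-Rubio [10]; see also [14]. Functions of Class I are quasar-convex with parameter $1/K$, so his method gives the order $1/k^2$, up to logarithms, when the gradient is Lipschitz. That assumption is used to make his proximal subproblems convex, and Condition A does not provide it. His method also takes $K$ and the Lipschitz constant of the gradient as inputs, and performs two nested loops of logarithmic length, with projections, in each iteration. Ours uses one projection and logarithmically many evaluations of $f$ and $g$ per iteration. The lower bound of Hinder, Sidford and Sohoni [9] concerns quasar-convex functions, which need not be pseudoconvex.

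The third upper estimate is known [12]. The second is known for normalized gradient methods when $g(x^*)=0$ [8, 12]. When $g(x^*)\ne0$, that analysis leaves a term of order $\|g(x^*)\|\eta/\sqrt k$, which is still present in [11]. We replace it by an exponentially small term.

Several ingredients of the method are borrowed. The auxiliary problem and the adaptation of its parameter $\varepsilon$ come from [4]. The search along a segment between two sequences follows [13, 9], and the feasible update in Step 1 is of the type used in [1]. The rule for doubling $\varepsilon$ is modeled on [2].

The method runs in *cycles* of lengths $N=64,128,256,\ldots$. The first cycle starts at any point of $D$, and each later cycle starts at the output of the preceding one. A cycle is divided into *stages*, on each of which $\varepsilon$ is constant.

**Algorithm 1** (a cycle of length $N$ starting at $x_0$). Put $z_0=x_0$, $\varepsilon_0=2^{-N/4}/\eta$, $\bar\lambda_0=1$, and open the first stage. Perform the following steps for $i=0,\ldots,N-1$.

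0. If $g(x_i)=0$, stop: $x_i$ solves (1). Otherwise put
$$\nu_i=g(x_i)/\|g(x_i)\|,\qquad Q_i(y)=\langle\nu_i,y-z_i\rangle+\varepsilon_i\|y-z_i\|^2 .$$
Find $y_i\in D$ such that $Q_i(y_i)\le0$ and
$$Q_i(y_i)+\varepsilon_i\|u-y_i\|^2\le Q_i(u)+\varepsilon_i\eta^2/N\quad\forall u\in D. \tag{3}$$
Put $s_i=y_i-z_i$ and $d_i=-Q_i(y_i)\ge0$.

1. Let $\lambda_i$ be the largest $\lambda\in\{1,\frac12,\frac14,\ldots,\frac1N,0\}$ such that $\lambda\le\bar\lambda_i$ and
$$f(x_i+\lambda s_i)\le f(x_i)-\lambda\|g(x_i)\|d_i. \tag{4}$$
Put $w_i=x_i+\lambda_is_i$.

2. Let $\chi(\tau)=f(w_i+\tau(y_i-w_i))$. If $\chi'(0)\ge0$, accept $\tau=0$. Failing that, if $\chi(1)\le\chi(0)$, accept $\tau=1$. Otherwise bisect $[\tau_-,\tau_+]=[0,1]$ as follows. The midpoint $\tau$ replaces $\tau_+$ if $\chi(\tau)>\chi(0)$, replaces $\tau_-$ if $\chi(\tau)\le\chi(0)$ and $\chi'(\tau)<0$, and is accepted in the remaining case. If nothing has been accepted after $2\log_2N$ bisections, accept $\tau_+$. With the accepted value put $x_{i+1}=w_i+\tau(y_i-w_i)$.

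3. If the sum of the $d_j$ over the current stage, including $d_i$, exceeds $3\varepsilon_i\eta^2$, *close* the stage and open a new one with $\varepsilon_{i+1}=2\varepsilon_i$, $z_{i+1}=x_{i+1}$, $\bar\lambda_{i+1}=1$. Otherwise put $\varepsilon_{i+1}=\varepsilon_i$, $z_{i+1}=y_i$, $\bar\lambda_{i+1}=\lambda_i$.

The output $\hat x$ is a point among $x_0,\ldots,x_N$ with the least value of $f$.

**Algorithm 2** is obtained by replacing Steps 1 and 2 with the assignment $x_{i+1}=y_i$. It evaluates $f$ and $g$ once per iteration.

**Remark 1.** The minimizer $y^\circ$ of $Q_i$ on $D$ is the projection of $z_i-\nu_i/(2\varepsilon_i)$ onto $D$. By strong convexity it satisfies (3) without the last term. It also suffices to have $Q_i(y_i)-Q_i(y^\circ)\le\varepsilon_i\eta^2/(3N)^2$, since then $\|y_i-y^\circ\|\le\eta/(3N)$ and (3) follows. In [4] the auxiliary problem is solved only with a relative accuracy $\sigma\in(0,1]$. Applied to the expansion of $Q_i$ about the current approximation, such a solver multiplies the residual by at most $1-\sigma$. The residual at $z_i$ is at most $\eta$, so $O(N/\sigma)$ repetitions give (3) with no new evaluations of $f$ or $g$.

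From now on we assume that the stop in Step 0 does not occur.

**Lemma 1.** *In both algorithms, all points used in iteration $i$ lie in $\operatorname{conv}\{x_0,y_0,\ldots,y_i\}\subset D$, and*

$$\langle g(x_{i+1}),y_i-x_{i+1}\rangle\ge0. \tag{5}$$

*If Condition A holds on $D$, then in Algorithm 1*

$$f(x_{i+1})\le f(x_i)-\lambda_i\|g(x_i)\|d_i+\varkappa\eta^2/N^4. \tag{6}$$

**Proof.** Only Algorithm 1 needs an argument. Let $C_i=\operatorname{conv}\{x_0,y_0,\ldots,y_{i-1}\}$. We show by induction that

$$z_i\in C_i,\qquad x_i\in\bar\lambda_iz_i+(1-\bar\lambda_i)C_i .$$

This is clear for $i=0$. The set $\lambda z_i+(1-\lambda)C_i$ grows as $\lambda$ decreases. Hence for $0\le\lambda\le\bar\lambda_i$ we have $x_i+\lambda s_i\in\lambda y_i+(1-\lambda)C_i\subset C_{i+1}$. The convex set $\lambda_iy_i+(1-\lambda_i)C_{i+1}$ contains $w_i$ and $y_i$, and therefore the whole segment searched in Step 2. This gives the induction step in both cases of Step 3.

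Next, $\langle g(x_{i+1}),y_i-x_{i+1}\rangle=(1-\tau)\chi'(\tau)$. So (5) and the inequality $f(x_{i+1})\le f(w_i)$ are immediate unless the bisection runs to its end. In that case $\chi(\tau_+)>\chi(0)$, and pseudoconvexity gives $\chi'(\tau_+)>0$, which proves (5). Moreover $\chi(\tau_-)\le\chi(0)$, $\chi'(\tau_-)<0$ and $\tau_+-\tau_-=N^{-2}$. By (2), $\chi(\tau_+)\le\chi(0)+\varkappa\eta^2/N^4$. Together with (4) this proves (6). ■

Let $J$ be the number of stages closed during the cycle, and put

$$E=2^{J-1}\varepsilon_0\eta^2=2^{J-1-N/4}\eta .$$

If $J\ge1$, the last closed stage has parameter $E/\eta^2$, and the sum of the $d_i$ over it exceeds $3E$.

**Lemma 2.** *Let $u\in D$ and $v_i=\langle\nu_i,x_i-u\rangle$. In both algorithms, if $I$ is an initial segment of a stage with parameter $\varepsilon$ (possibly the whole stage), then*

$$\sum_{i\in I}v_i\le\sum_{i\in I}d_i+2\varepsilon\eta^2. \tag{7}$$

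*Furthermore,*

$$\min_{0\le i<N}v_i\le40E/N. \tag{8}$$

**Proof.** Either $z_i=x_i$ or $z_i=y_{i-1}$. Thus (5) and (3) give

$$v_i\le\langle\nu_i,z_i-u\rangle\le d_i+\varepsilon\left(\|z_i-u\|^2-\|y_i-u\|^2\right)+\varepsilon\eta^2/N .$$

Within a stage $z_{i+1}=y_i$, so summation yields (7).

Discard the $J$ iterations at which stages are closed. By (7), the remaining $v_i$ of a stage with parameter $\varepsilon$ have sum at most $5\varepsilon\eta^2$. The sum of all $N-J$ remaining terms is therefore at most $5\cdot2^{J+1}\varepsilon_0\eta^2=20E$. This proves (8) if $J\le N/2$. If $J>N/2$, then $E\ge2^{N/4}\eta\ge N\eta$, and (8) follows from $v_i\le\eta$. ■

The next lemma compares the output with the minimum over $D$ of a quadratic majorant of the extension. The slope of the majorant enters only through an exponentially small term.

**Lemma 3.** *Suppose that $u\in D$, $a\in\mathbb R^n$, $c\in\mathbb R$ and $L>0$ are such that*

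1) *$f$ has an extension with $\tilde f(y)\le c+\langle a,y-u\rangle+L\|y-u\|^2$ for all $y\in\mathbb R^n$;*

2) *$\langle a,y-u\rangle\ge0$ for all $y\in D$.*

*Then for both algorithms*

$$f(\hat x)-c\le1000L\eta^2/N+2\|a\|\eta\,2^{-N/8}.$$

**Proof.** We may assume that $\Delta=f(\hat x)-c>0$. Put

$$r=\sqrt{\|a\|^2+4L\Delta},\qquad p=a/r,\qquad\mu=L/r,\qquad\delta_i=\|\nu_i-p\| .$$

The majorant is less than $c+\Delta\le f(x_i)$ on the open ball with center $u-p/(2\mu)$ and radius $1/(2\mu)$. By pseudoconvexity of $\tilde f$, we have $\langle\nu_i,y-x_i\rangle\le0$ on the closure of this ball. Taking $y=u+(\nu_i-p)/(2\mu)$, we obtain

$$v_i\ge\frac{1-\langle\nu_i,p\rangle}{2\mu}=\frac{1-\|p\|^2+\delta_i^2}{4\mu}=\frac\Delta r+\frac{\delta_i^2}{4\mu}. \tag{9}$$

We claim that

$$E\le\max\{25\mu\eta^2,\ 2^{-N/8}\eta\}. \tag{10}$$

Suppose not. Then $J-1>N/8$. Let the last closed stage consist of the iterations $i_0,\ldots,i_1$. Its parameter is $\varepsilon=E/\eta^2>25\mu$. Since $i_0\ge J-1$, we have $4^{-i_0}\eta\le2^{-N/4}\eta\le E/3$. By (9), for every $i$,

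$$\eta\delta_i\le2\eta\sqrt{\mu v_i}\le\tfrac25\sqrt{Ev_i}\le(v_i+E)/5. \tag{11}$$

For $i<i_0$ we have $\varepsilon_i\eta^2\le E/2$, so (3) gives $\langle\nu_i,y_i-u\rangle\le(1+1/N)\varepsilon_i\eta^2\le3E/5$. By (5) and (11),

$$v_{i+1}\le\langle\nu_{i+1},y_i-u\rangle\le3E/5+\eta(\delta_i+\delta_{i+1})\le E+(v_i+v_{i+1})/5 .$$

Thus $v_{i+1}\le v_i/4+5E/4$, and $v_{i_0}\le4^{-i_0}\eta+5E/3\le2E$. Using (11) again, we get

$$\langle p,x_{i_0}-u\rangle\le v_{i_0}+\eta\delta_{i_0}\le13E/5. \tag{12}$$

For $i_0\le i\le i_1$, inequality (9) gives

$$d_i=-\langle p,s_i\rangle-\langle\nu_i-p,s_i\rangle-\varepsilon\|s_i\|^2\le\langle p,z_i-y_i\rangle+\frac{\delta_i^2}{4\varepsilon}\le\langle p,z_i-y_i\rangle+\frac{v_i}{25}.$$

Let $T$ be the sum of these $d_i$. The inner products on the right add up to $\langle p,x_{i_0}-y_{i_1}\rangle$, which is at most $13E/5$ by (12) and hypothesis 2). By (7), $T\le13E/5+(T+2E)/25$. Hence $T\le67E/24<3E$, although the stage was closed. This proves (10).

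By (8) and (9), $\Delta\le40rE/N$. If $E\le25\mu\eta^2$, this gives $\Delta\le1000L\eta^2/N$. Otherwise, with $\beta=40\eta2^{-N/8}/N$,

$$\Delta\le\beta r\le\beta\|a\|+2\beta\sqrt{L\Delta}\le\beta\|a\|+\Delta/2+2\beta^2L .$$

So $\Delta\le2\beta\|a\|+4\beta^2L$, which implies the assertion because $N\ge64$. ■

Write $\Delta_N=f(\hat x)-f^*$ for the output of the cycle of length $N$. After $k\ge64$ iterations in all, the last completed cycle has length $N>k/4$. The following estimates therefore give the rates announced above.

**Convergence Theorem.** *For $N=64,128,\ldots$ the following hold.*

a) *On Class I, Algorithm 1 satisfies*
$$\Delta_N\le\max\left\{\frac{9600K^2\varkappa\eta^2}{N^2},\ M\eta\left(\frac{120K}{N}\right)^3\right\}.$$

b) *On Class II, both algorithms satisfy*
$$\Delta_N\le\frac{1000\varkappa\eta^2}{N}+2\|g(x^*)\|\eta\,2^{-N/8}.$$

c) *On Class III, both algorithms satisfy $\Delta_N\le32M\eta/\sqrt N$.*

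**Proof.** a) Take $u=x^*$ in Lemma 2 and write $\Delta=\Delta_N$. We may assume that $\Delta>0$. For $0\le\tau<\Delta/M$ we have $\tilde f(x^*+\tau\nu_i)<f(x_i)$, so $v_i>\tau$ by pseudoconvexity. Thus $v_i\ge\Delta/M$, and (8) gives

$$\theta E\ge N\Delta/(40K). \tag{13}$$

Denote the asserted bound by $B_N$. Since $\Delta\le M\eta$, it holds for $N\le120K$, and in particular for $N=64$. Let $N>120K$, and suppose that $\Delta_{N/2}\le B_{N/2}$ but $\Delta>B_N$. As $B_{N/2}\le8B_N$, we then have

$$\Delta_{N/2}+\varkappa\eta^2/N^3<9\Delta. \tag{14}$$

If $J=0$, then (13) gives $\Delta\le20M\eta2^{-N/4}/N\le B_N$, contrary to our assumption. So there is a last closed stage, with parameter $\varepsilon=E/\eta^2$. On that stage, if $\lambda\le\bar\lambda_i$ and $\lambda\le\theta\varepsilon/\varkappa$, then (2) gives

$$f(x_i+\lambda s_i)-f(x_i)\le\lambda\|g(x_i)\|\left(\langle\nu_i,s_i\rangle+\varepsilon\|s_i\|^2\right),$$

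which is (4). By (13) and $\Delta>B_N$, we have $\theta\varepsilon/\varkappa\ge240K/N>1/N$. The largest of the numbers $1,\frac12,\ldots,\frac1N$ not exceeding $\theta\varepsilon/\varkappa$ therefore exists. Since $\bar\lambda=1$ at the start of the stage, induction shows that every $\lambda_i$ of the stage is at least this number. Hence

$$\lambda_i\ge\min\{1,\ \theta E/(2\varkappa\eta^2)\}.$$

Sum (6) over the whole cycle, and keep only those terms $\lambda_i\|g(x_i)\|d_i\ge0$ that belong to this stage. With (14) we obtain

$$3\theta E\min\{1,\ \theta E/(2\varkappa\eta^2)\}<9\Delta .$$

By (13) and $N>120K$, we have $\theta E>3\Delta$. The minimum is therefore the second of the two numbers, and $(\theta E)^2<6\varkappa\eta^2\Delta$. Now (13) yields $\Delta<9600K^2\varkappa\eta^2/N^2$, a contradiction.

b) Apply Lemma 3 with $u=x^*$, $a=g(x^*)$, $c=f^*$ and $L=\varkappa$. Its first hypothesis is (2) for $\tilde f$, and its second is the necessary condition for a minimum.

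c) For every $L>0$ we have $\tilde f(y)\le f^*+M^2/(4L)+L\|y-x^*\|^2$. Lemma 3 with $a=0$ gives $\Delta_N\le M^2/(4L)+1000L\eta^2/N$. Take $L=M\sqrt N/(64\eta)$. ■

We turn to lower bounds. They will hold even for methods that are not charged for searches along segments.

**Definition 3.** A *$k$-step method* is a deterministic procedure that knows $D$ and the constants of the class, and names $k$ points of $D$ in succession. After naming each point it learns $f$ and $g$ on the entire convex hull of the points named so far. Its answer is a point of the final convex hull.

Any deterministic method that evaluates $f$ and $g$ at $k-1$ points of $D$ and then returns a point of $D$ is a $k$-step method. By Lemma 1, $k-1$ iterations of either of our algorithms, with exact projections, also form a $k$-step method.

We use the familiar device of a smoothed maximum of affine functions that are revealed one at a time (cf. [7]). The additional ideas are a feasible set on which these functions become inactive at a fixed distance from the solution, and a nesting of several such blocks.

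For $\rho>0$ and a vector $\ell$ put

$$S_\rho(\ell)=\max\left\{\langle p,\ell\rangle+\tfrac\rho2(1-\|p\|^2):\ p\ge0,\ \textstyle\sum_ip_i=1\right\}.$$

This function is convex and nondecreasing in each argument, and $\max_i\ell_i\le S_\rho(\ell)\le\max_i\ell_i+\rho/2$. Its gradient is the maximizing $p$, which is the projection of $\ell/\rho$ onto the simplex and so is $(1/\rho)$-Lipschitz. If $p_i>0$, then $\ell_i-\rho p_i\ge\ell_j-\rho p_j$ for all $j$. Consequently *arguments that lie more than $\rho$ below the largest one can be deleted without changing $S_\rho$ near the given point*. If only one argument remains, $S_\rho$ equals it.

Fix positive integers $m,t$ with $mt\ge k$, and put $\rho=1/(4t)$ and $q=20t^2k+t$. Let $\Pi$ be the set of ordered $t$-tuples of distinct elements of $\{1,\ldots,q\}$, and let

$$P=\Big\{(\xi,\zeta)\in\mathbb R^\Pi\times\mathbb R^q:\ \xi\ge0,\ \ \sum_\pi\xi_\pi=1,\ \ \sqrt t\,\zeta_l=\sum_{\pi\ni l}\xi_\pi\ \ \forall l\Big\}.$$

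On $P$ we have $0\le\sqrt t\,\zeta_l\le1$ and $\sum_l\sqrt t\,\zeta_l=t$. Thus $\xi$ and $\zeta$ are nonnegative vectors of norm at most 1, and $\operatorname{diam}P\le2$.

Write a point of $P^m$ as $(\xi^j,\zeta^j)_{j=1}^m$. Given tuples $\pi^1,\ldots,\pi^m\in\Pi$, define on the whole space, for $j=m,\ldots,1$,

$$\ell^j_i=4-10\sqrt t\,\zeta^j_{\pi^j_i}-i/t\quad(1\le i\le t),\qquad\varphi_j=S_\rho(\ell^j_1,\ldots,\ell^j_t,b_j).$$

Here $b_j$ is given by one of the two formulas

$$b_j=1-\xi^j_{\pi^j}+\varphi_{j+1}/4,\qquad\varphi_{m+1}=0, \tag{15}$$

$$b_1=\tfrac{11}{10}+\tfrac15S_1(\ell^1_1,\ldots,\ell^1_t)\qquad(\text{used only for }m=1). \tag{16}$$

Put $\varphi=\varphi_1$. Downward induction on $j$ shows that $\varphi_j$ and $b_j$ are convex, have Lipschitz gradients, and satisfy $\|\nabla\varphi_j\|\le10\sqrt t$ and $\|\nabla b_j\|\le\frac72\sqrt t$. It also shows that $b_j\le2$ and $\varphi_j\le4$ on $P^m$. In case (15) we have in addition $\varphi_j\ge b_j\ge\varphi_{j+1}/4\ge0$ on $P^m$.

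Below, a double prime denotes the second derivative along a line traversed at unit speed. It exists almost everywhere on the line, and an upper bound $2\varkappa$ for it implies Condition A with constant $\varkappa$. The entries of a tuple are distinct, so the vector of arguments of $\varphi_j$ moves with squared speed at most $100t+\frac{49}4t$. The gradient of $S_\rho$ is $4t$-Lipschitz and has entries in $[0,1]$. Therefore

$$\varphi_j''\le450t^2+b_j''. \tag{17}$$

In case (15), consider a point of $P^m$ with $\xi^j_{\pi^j}\ge\frac12$. There $\ell^j_i<4-10\xi^j_{\pi^j}\le-1$ for all $i$, while $b_j\ge0$. So

$$\varphi_j=b_j\ \text{ near every point of }P^m\text{ with }\xi^j_{\pi^j}\ge\tfrac12. \tag{18}$$

In particular, $\varphi=0$ at the point of $P^m$ where all $\xi^j_{\pi^j}=1$. By (17) and (18), $\varphi_j''\le900t^2(1-\xi^j_{\pi^j})+\varphi_{j+1}''/4$ on $P^m$. Since $\varphi_j\ge b_j$, downward induction gives, in case (15),

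$$\varphi_j''\le900t^2\varphi_j\quad\text{on }P^m. \tag{19}$$

**Lemma 4.** *Suppose that*

1) *the feasible set is $P^m$, and $\varphi$ is built with (15) or (16);*

2) *the value and gradient of the objective at each feasible point are determined by those of $\varphi$ at that point, by a rule not involving the tuples.*

*Then for every $k$-step method the tuples can be chosen so that $\varphi\ge8\cdot4^{-m}$ at its answer.*

**Proof.** We fix one entry after each named point. After point number $(j-1)t+i$, where $1\le i\le t$, choose $\pi^j_i=l$ different from the earlier entries of $\pi^j$ and such that $\sqrt t\,\zeta^j_l\le1/(20t)$ at all points named so far. Each point excludes fewer than $20t^2$ indices, so this is possible.

On the current convex hull, whatever the later entries may be,

$$\ell^j_i\ge4-(i+\tfrac12)/t\ge\tfrac52,\qquad\ell^j_{i'}\le\ell^j_i-2\rho\quad(i'>i),\qquad b_j\le2\le\ell^j_i-2\rho .$$

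Hence $\varphi_j=S_\rho(\ell^j_1,\ldots,\ell^j_i)$ near the hull. The tuples $\pi^1,\ldots,\pi^{j-1}$ are already fixed, so $\varphi$ and $\nabla\varphi$ on the hull do not depend on the later entries. The information given to the method is thus consistent with every later choice.

After $k$ points, complete the tuples arbitrarily. For the last block $j$ reached, we have $\varphi\ge4^{1-j}\varphi_j\ge8\cdot4^{-m}$ on the final hull. ■

**Lower Bound Theorem.** *Let $\varkappa,\eta,M,\theta>0$ and $k\ge1$. In sufficiently high dimension, every $k$-step method has error at least*

a) *$K^2\varkappa\eta^2/(2\cdot10^6k^2)$ on some problem of Class I, provided that $K=M/\theta\ge8$ and $k\ge\max\{K,\,2^K\varkappa\eta/M\}$;*

b) *$\varkappa\eta^2/(160k)$ on some problem of Class II with $\|g\|\le\varkappa\eta$ on $D$;*

c) *$M\eta/(80\sqrt k)$ on some problem of Class III, however small $\varkappa$ may be.*

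**Proof.** In each case we construct a family of problems and then rescale lengths and function values. The scale factors do not depend on the tuples, so Lemma 4 applies to the rescaled family as well.

a) Take $m=\lfloor K/8\rfloor$, $t=\lceil k/m\rceil$, and formula (15). Let

$$\psi=S_\rho\big(e(1+16^m\varphi),\,0\big).$$

This function is convex, nonnegative and continuously differentiable, with $\|\nabla\psi\|\le10e\,16^m\sqrt t$. It equals $e(1+16^m\varphi)$ near $P^m$.

Put $h(s)=1/e$ for $s\le1$ and $h(s)=se^{-s}$ for $s\ge1$. Then $h$ is positive, nonincreasing and continuously differentiable. Introduce one more variable $w$ and a number $\Lambda\ge10\cdot16^m\sqrt t$. Define $\tilde f(x,w)$ as the root $s$ of

$$s-h(s)\psi(x)=\Lambda w .$$

The derivative of the left side with respect to $s$ is at least 1. So the root exists, is unique, and is continuously differentiable, with

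$$\nabla\tilde f(x,w)=\frac{(h(s)\nabla\psi(x),\ \Lambda)}{1-h'(s)\psi(x)},\qquad\|\nabla\tilde f\|\le\sqrt2\,\Lambda. \tag{20}$$

If $\tilde f(x',w')<s=\tilde f(x,w)$, then $h(s)\psi(x')+\Lambda w'<s=h(s)\psi(x)+\Lambda w$. Convexity of $\psi$ and (20) then give $\langle\nabla\tilde f(x,w),(x'-x,w'-w)\rangle<0$. Thus $\tilde f$ is pseudoconvex.

Take $f=\tilde f$ and $D=P^m\times\{0\}$, which we identify with $P^m$. Its diameter is at most $2\sqrt m$. On $D$ the root is $s=\ln\psi$, and

$$1\le s\le1+\ln(1+4\cdot16^m)\le5.4m .$$

The denominator in (20) equals $s$ there, so $\|g\|\ge\Lambda/(5.4m)\ge\sqrt2\Lambda/K$. By (19), $f''\le\psi''/\psi\le900t^2$ along segments in $D$, so Condition A holds with constant $450t^2$. Finally $f^*=1$, and Lemma 4 gives an error of at least $\ln(1+8\cdot4^m)\ge m$.

Multiply lengths by $\eta/(2\sqrt m)$ and function values by $\varkappa\eta^2/(1800mt^2)$. The constant in Condition A becomes $\varkappa$, and the Lipschitz bound in (20) becomes $\sqrt2\Lambda\varkappa\eta/(900\sqrt m\,t^2)$. For the least admissible $\Lambda$ this bound is at most

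$$16^m\varkappa\eta/t\le m16^m\varkappa\eta/k\le2^K\varkappa\eta/k\le M .$$

We can therefore choose $\Lambda$ to make it equal to $M$, and then $\|g\|\ge M/K=\theta$ on $D$. The error is at least $\varkappa\eta^2/(1800t^2)$. Since $t\le2k/m\le32k/K$, assertion a) follows.

In the other two cases take $m=1$, $t=k$, $D=P$ and $f=\tilde f=H(\varphi)$. Here $H$ is a smooth concave function with $H(s)=s$ for $s\le\frac14$ and $H'(s)=\omega\in(0,1)$ for $s\ge\frac12$. Since $0<H'\le1$, the function $\tilde f$ is pseudoconvex and $10\sqrt k$-Lipschitz. By concavity, $\tilde f''\le H'(\varphi)\varphi''$. Lemma 4 gives $\varphi\ge2$ at the answer. The error is therefore at least $\frac14$ provided that $\varphi\le0$ somewhere on $P$.

b) Use (16). Then $b_1''\le20k$ and $\max_i\ell^1_i\le5b_1-\frac{11}2$ on the whole space. Wherever $b_1\le\frac12$, it follows that $b_1-\max_i\ell^1_i\ge\frac72$, so $\varphi=b_1$ nearby. This applies at the point of $P$ with $\xi_{\pi^1}=1$, where all $\ell^1_i\le-6$ and hence $\varphi=b_1\le0$. It also applies wherever $\varphi\le\frac12$, and there $\tilde f''\le20k$.

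Where $\varphi>\frac12$, (17) gives $\tilde f''\le470\omega k^2$. With $\omega=1/(25k)$, Condition A therefore holds on the whole space with constant $10k$. Multiply lengths by $\eta/2$ and function values by $\varkappa\eta^2/(40k)$. The constant becomes $\varkappa$, the gradient has norm at most $\varkappa\eta$, and the error is at least $\varkappa\eta^2/(160k)$.

c) Use (15), for which $\min_P\varphi=0$. At a point of $P$ with $\varphi\le\frac12$ we have $\xi_{\pi^1}\ge\frac12$, so $\varphi$ is affine nearby by (18). At all other points of $P$, (17) gives $\tilde f''\le450\omega k^2$. Multiply lengths by $\eta/2$ and function values by $M\eta/(20\sqrt k)$. The extension becomes $M$-Lipschitz, and the error is at least $M\eta/(80\sqrt k)$. For small enough $\omega$, Condition A holds on $D$ with the prescribed $\varkappa$. ■

Part c) shows that the lower bound on the gradient cannot simply be removed from the theorem of [4], even if the algorithm is changed, as long as the estimate is to be independent of the dimension. Letting $M\to\infty$ shows further that pseudoconvexity and Condition A on $D$ alone admit no estimate in terms of $\varkappa$, $\eta$ and $k$.

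The upper and lower bounds agree up to absolute constants for large $k$ (on Class I, when $K\ge8$); no attempt has been made to optimize these constants. If individual evaluations of $f$ and $g$ are counted instead of iterations, Algorithm 2 remains optimal on Classes II and III. Algorithm 1 makes $O(\log N)$ evaluations per iteration, so on Class I its number of evaluations is optimal up to one logarithmic factor. We do not know whether that factor can be removed. The lower bounds make no claim about fixed dimension, randomized methods, or evaluations outside $D$.

## Literature Cited

1. A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, **16**, No. 3, 697–725 (2006).
2. T. van Erven, P. Grünwald, W. M. Koolen, and S. de Rooij, "Adaptive Hedge," *Adv. Neural Inf. Process. Syst.*, **24** (2011).
3. Z. R. Gabidullina, "On the convergence of the constrained gradient method of a class of nonconvex functions," *Issled. po Priklad. Mat.*, No. 14, 15–25 (1987).
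4. Z. R. Gabidullina, "Relaxation methods with step regulation for solving constrained optimization problems," *J. Math. Sci.*, **73**, No. 5 (1995); translated from *Issled. po Priklad. Mat.*, No. 18, 30–38 (1992).
5. Z. R. Gabidullina, "Adaptive conditional gradient method," *J. Optim. Theory Appl.*, **183**, 1077–1098 (2019).
6. Z. R. Gabidullina, "A fully adaptive steepest descent method," arXiv:2108.05027 (2021).
7. C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, **31**, No. 1, 1–14 (2015).
8. E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, "Beyond convexity: stochastic quasi-convex optimization," *Adv. Neural Inf. Process. Syst.*, **28** (2015).
9. O. Hinder, A. Sidford, and N. S. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," *Proc. Conf. on Learning Theory* (2020); arXiv:1906.11985.
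10. D. Martínez-Rubio, "Smooth quasar-convex optimization with constraints," arXiv:2510.01943 (2025).
11. M. Moshtaghifar, A. Rodomanov, D. Vankov, and S. U. Stich, "DADA: dual averaging with distance adaptation," arXiv:2501.10258 (version of April 2026).
12. Yu. E. Nesterov, "Minimization methods for nonsmooth convex and quasiconvex functions" [in Russian], *Ekonomika i Mat. Metody*, **20**, No. 3, 519–531 (1984).
13. Yu. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal-dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, **36**, No. 4, 773–810 (2021).
14. M. Pedramfar, R. Khanna, C. J. Quinn, and V. Aggarwal, "Tilted convexity and an exact offline–online separation," arXiv:2611.03472 (2026).
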